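# Exact minimax risk for correlations among many rare binary responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Biodiversity surveys record very many species, most of them so rare that a typical pair is never seen together. We ask what can be learned about their dependence in the multivariate probit model with $n$ sites and $q$ outcomes. All prevalences are of order $\pi\to0$, the covariates are bounded and of fixed dimension, and the latent correlation matrix is arbitrary apart from an upper bound $\rho<1$ on its off-diagonal entries. When $n\pi$ exceeds a fixed power of $\log n$ and $\log q\gg n\pi\log(1/\pi)$, we prove that the minimax mean squared error, averaged over pairs, is asymptotically $\rho/\{n\pi\log(1/\pi)\}$. An explicit two-stage estimator attains it. Up to a lower-order term, this estimator is also as accurate as the exact posterior mean under every exchangeable prior, computed from all but a vanishing fraction of the sites. These sharp results need super-polynomially many outcomes. With $q$ polynomial in $1/\pi$, we show that any fixed accuracy is attainable with $n$ of order $1/\pi$, whereas pairwise methods need $n\ge\pi^{-2/(1-\rho)+o(1)}$.

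## 1 Introduction

Automated species identification produces binary data sets in which the outcomes far outnumber the sites and almost every outcome is rare. The arthropod survey analysed by Mauri and Dunson (2024) has 284 samples and 254,312 taxa, of which 211,187 appear at most twice. Ecologists want to know how such species depend on one another, but most pairs have no joint occurrence from which to tell.

The standard model for this question is the multivariate probit (MVP) model (Ashford and Sowden, 1970; Chib and Greenberg, 1998). Chakraborty, Ou and Dunson (2021) made it usable for many outcomes with an unstructured correlation matrix. Their method, bigMVP, replaces the marginal posterior of each correlation by one built from the two outcomes concerned. Its theory assumes bounded coefficients, as does the theory of rank-based pairwise estimators (Fan et al., 2017), and so excludes vanishing prevalences. The restriction matters. Two independent species of prevalence $\pi$ meet once in $\pi^{-2}$ sites, and negatively correlated species meet less often still.

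The existing remedies add structure. Chakraborty et al. (2021) and Stolf and Dunson (2024) shrink the correlations through a hierarchical prior. Factor models benefit from a large number of outcomes, with guarantees for a fixed number of factors and bounded coefficients (Chen, Li and Zhang, 2019; Mauri and Dunson, 2024). Ovaskainen et al. (2025) transfer factors learned from common species to rare ones. These works leave open whether an unstructured correlation matrix can be learned when every species is rare, and how much is lost by using pairs in place of the full posterior.

In this article we answer both questions for large $q$, with error averaged over pairs. We assume no low rank, sparsity or eigenvalue condition, no distribution for the coefficients, and no common species. Suppose the prevalences are of order $\pi\to0$ and the correlations are at most $\rho$. If $n\pi\ge(\log n)^{C}$ and $\log q\gg n\pi\log(1/\pi)$, the minimax risk is

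$$\{1+o(1)\}\,\frac{\rho}{n\pi\log(1/\pi)} .$$

Precision is thus governed by the number of occurrences, even when co-occurrences are absent. The upper bound comes from a finite-sample inequality comparing an explicit estimator, guildMVP, with an oracle. The oracle is at least as accurate as the posterior mean under any exchangeable prior, when the latter is denied a small fraction of the sites. A second estimator reaches any fixed accuracy with a bounded expected number of occurrences per species and $q$ polynomial in $1/\pi$. With that many sites every pairwise method fails, and a polynomial number of outcomes is necessary.

Several ingredients have precedents. In a large homogeneous one-factor population, the probit of the observed frequency is Gaussian (Vasicek, 2002). Pooling units with identical data goes back to Robbins (1956), and Xin and Zhao (2020) treat covariance estimation as a compound decision problem. That conditioning on enough observations removes dependence is the idea behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and its localization version (Eldan, 2020). Our main step is to show that pooling turns an arbitrary correlation matrix into populations obeying Vasicek's formula, with small relative error far into the tails. Proofs are in the supplementary materials.

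## 2 guildMVP

We observe $y_{ij}\in\{0,1\}$ for sites $i=1,\dots,n$ and outcomes $j=1,\dots,q$, together with fixed covariates $x_i\in\mathbb R^p$. The MVP model is

$$y_{ij}=1(z_{ij}>0),\qquad z_i\sim \mathrm N(B^{\mathsf T}x_i,\Sigma)\ \text{ independently},$$

where $B=(\beta_1,\dots,\beta_q)$ and $\Sigma=(\sigma_{jk})$ is a correlation matrix. Choose unit vectors $h_1,\dots,h_q\in\mathbb R^q$ with $\sigma_{jk}=\langle h_j,h_k\rangle$. We may then write

$$z_{ij}=\mu_{ij}+\langle h_j,g_i\rangle,\qquad \mu_{ij}=x_i^{\mathsf T}\beta_j,\qquad g_i\sim \mathrm N(0,I_q). \tag{1}$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $L=\log n$.

### 2.1 First stage: forming guilds

For $\nu\le n$, the *guild* of outcome $j$ consists of the outcomes that agree with it on the first $\nu$ sites:

$$G_\nu(j)=\{l:\ y_{il}=y_{ij}\text{ for all }i\le\nu\}.$$

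Fix a positive integer $w\le n/4$. We form guilds for every $\nu$ in $\mathcal V=\{n-2w+1,\dots,n-w\}$ and keep the last $w$ sites for the second stage.

### 2.2 Second stage: correlations from occupancy

A rare outcome is absent from almost every site, but a large guild has some members present nearly everywhere. Let $\bar h$ and $\bar\beta$ be the guild averages of $h_l$ and $\beta_l$. Suppose for a moment that the members shared their coefficients and had independent residuals $\langle h_l-\bar h,g_i\rangle$ of equal variance. The fraction present at site $i$ would then be close to

$$\Phi\left(\frac{x_i^{\mathsf T}\bar\beta+\langle\bar h,g_i\rangle}{(1-\|\bar h\|^2)^{1/2}}\right). \tag{2}$$

Its probit would be Gaussian, with variance $(1-\|\bar h\|^2)^{-1}-1$. This suggests the following procedure.

**Algorithm 1 (guildMVP).** For each $\nu\in\mathcal V$:

1. For $i>n-w$, let $F_{ij}$ be the fraction of $G_\nu(j)$ present at site $i$. Let $\psi_{ij}$ be $\Phi^{-1}(F_{ij})$ truncated to $[-L,L]$, and put $\Psi=(\psi_{ij})$.
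2. Let $P$ be the projection onto the column space of the design at these $w$ sites. Compute $S=w^{-1}\Psi^{\mathsf T}(I-P)\Psi$.
3. Rescale $I+S$ to a correlation matrix $\hat\Sigma^\nu$, so that
$$\hat\sigma^\nu_{jk}=S_{jk}\{(1+S_{jj})(1+S_{kk})\}^{-1/2},\qquad j\ne k. \tag{3}$$

Return $\hat\Sigma=w^{-1}\sum_{\nu\in\mathcal V}\hat\Sigma^\nu$.

The output is a positive definite correlation matrix and costs $O(n^2q^2)$ operations. The average over $\nu$ is needed in the proof because (2) can fail while a guild is splitting into dissimilar parts. This happens for few values of $\nu$.

### 2.3 Extension to outcomes with few occurrences

When each outcome occurs only a bounded number of times, we use a different statistic. Let $\pi$ be the prevalence level, fix an integer $A\ge2$, and put $s=A^3$. Take three disjoint blocks of $\lceil2s/\pi\rceil$ sites. Collect the outcomes whose first $s$ occurrences in block one are at the same sites as those of $j$, and draw $\lceil\pi^{-A}\rceil$ of them without replacement.

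For an ordered list of $s$ sites, the *survival time* is the largest $r\le s$ such that some drawn outcome is present at each of the first $r$ sites. Let $r_{jk}$ be the survival time along the first $s$ occurrences of $k$ in block two. Let $r_{j0}$ be the survival time along the first $s$ sites of block three. Set

$$\check\sigma_{jk}=1-(r_{j0}/r_{jk})^{1/2}, \tag{4}$$

truncated to $[-1,1]$, and set $\check\sigma_{jk}=0$ if any step is undefined. The reason for (4) is that the presence of $k$ multiplies the effective threshold of the guild by $1-\sigma_{jk}$, and survival time is inversely proportional to the squared threshold.

## 3 Theory

For $q\times q$ matrices put $d^2(M,M')=q^{-2}\sum_{j\ne k}(M_{jk}-M'_{jk})^2$. The risk of an estimator $\tilde\Sigma$ at $\theta=(B,\Sigma)$ is $R(\tilde\Sigma,\theta)=E_\theta\, d^2(\tilde\Sigma,\Sigma)$. We write $a_n\sim b_n$ when $a_n/b_n\to1$.

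### 3.1 Assumptions

The numbers $p$, $\kappa\ge5$ and $\rho\in(0,1)$ are fixed, and $q\ge2$. Constants $c,C>0$ depend only on $(p,\kappa,\rho)$ unless stated otherwise.

**Assumption 3.1 (Design).** The first coordinate of $x_i$ is one, $\|x_i\|\le\kappa$, and $\sum_{i\le n/4}x_ix_i^{\mathsf T}\succeq(n/\kappa)I_p$.

**Assumption 3.2 (Correlations).** $\sigma_{jk}\le\rho$ for all $j\ne k$.

**Assumption 3.3 (Prevalence).** $\pi\le\Phi(\mu_{ij})\le1/2$ for all $i,j$.

**Assumption 3.4 (Rarity).** $\pi\le\Phi(\mu_{ij})\le\kappa\pi\le1/2$ for all $i,j$.

Assumption 3.2 is our only condition on $\Sigma$, and Chakraborty et al. (2021) also impose it. Assumption 3.3 allows prevalences of different orders and suffices for the oracle inequality. Let $\Theta$ be the set of parameters satisfying Assumptions 3.2 and 3.4.

### 3.2 Oracle analysis

Let $\Sigma^\nu_{\rm or}$ have $(j,k)$ entry equal to the average of the true $\sigma_{ll'}$ over $l\in G_\nu(j)$ and $l'\in G_\nu(k)$ with $l\ne l'$. Put $\Sigma_{\rm or}=w^{-1}\sum_{\nu\in\mathcal V}\Sigma^\nu_{\rm or}$.

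A non-randomized estimator is *equivariant* if relabelling the outcomes relabels its entries in the same way. Examples are bigMVP and the exact posterior mean under any prior that is exchangeable across outcomes. The usual LKJ, inverse-Wishart and factor priors are of this kind.

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold. Let $\omega$ be the expected fraction of outcomes whose data column differs from every other column. There is an absolute constant $C_0$ such that*

$$\{E_\theta\, d^2(\hat\Sigma,\Sigma_{\rm or})\}^{1/2}\le C\left\{w^{-1/2}+L^{C_0}(w\pi)^{-5/8}+\omega^{1/2}+q^{-1/2}\right\}. \tag{5}$$

*Moreover, $d(\Sigma_{\rm or},\Sigma)\le d(\tilde\Sigma,\Sigma)$ for every data set and every equivariant estimator $\tilde\Sigma$ based on the first $n-2w$ sites.*

The exponent $5/8$ exceeds $1/2$. The cost of imitating the oracle can therefore be of smaller order than the minimax error.

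### 3.3 Minimax analysis

**Theorem 3.6.** *There is an absolute constant $C_1$ with the following property. Suppose Assumption 3.1 holds and, as $n\to\infty$,*

$$\pi\to0,\qquad n\pi\ge(\log n)^{C_1},\qquad \frac{\log q}{n\pi\log(1/\pi)}\to\infty. \tag{6}$$

*Take $w=\lceil n\max(\pi^{1/2},1/L)\rceil$. Then*

$$\inf_{\tilde\Sigma}\sup_{\theta\in\Theta}R(\tilde\Sigma,\theta)\ \sim\ \sup_{\theta\in\Theta}R(\hat\Sigma,\theta)\ \sim\ \frac{\rho}{n\pi\log(1/\pi)},$$

*where the infimum is over all estimators. Furthermore,*

$$R(\hat\Sigma,\theta)\le R(\tilde\Sigma,\theta)+o\left(\frac1{n\pi\log(1/\pi)}\right)$$

*uniformly over $\theta\in\Theta$ and over equivariant estimators $\tilde\Sigma$ based on the first $n-2w\sim n$ sites.*

The effective sample size $n\pi\log(1/\pi)$ is asymptotically the entropy of a column of prevalence $\pi$. The logarithm appears because an occurrence of $j$ shifts the latent variable of $k$ by about $\sigma_{jk}\{2\log(1/\pi)\}^{1/2}$. Condition (6) allows $n\pi^2\to0$, in which case an uncorrelated pair never co-occurs with probability tending to one. For instance, it holds with $n\pi=L^{C_1}$ and $\log q=L^{C_1+2}$.

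### 3.4 Sample size requirements

The next result needs far fewer outcomes, at the price of a cruder bound.

**Theorem 3.7.** *Let $A\ge2$ be an integer. If $n\pi\ge9A^3$ and $q\ge\pi^{-4A^3}$, the estimator (4) satisfies*

$$\sup_{\theta\in\Theta}R(\check\Sigma,\theta)\le C\left\{\frac1{A^2}+\frac{\log A}{\log(1/\pi)}\right\}.$$

Call an estimator *pairwise* if its $(j,k)$ entry depends on the responses only through columns $j$ and $k$. The non-hierarchical bigMVP estimator is pairwise.

**Theorem 3.8.** *Suppose Assumption 3.1 holds, and fix $a<2/(1-\rho)$. There is a constant $c>0$, depending on $a$ and $\rho$, such that for all sufficiently small $\pi$ we have $\sup_{\theta\in\Theta}R(\tilde\Sigma,\theta)\ge c$ in each of these cases:*

*(a) $n\pi\le1/4$ and $\tilde\Sigma$ is any estimator;*

*(b) $n\le\pi^{-a}$ and $\tilde\Sigma$ is pairwise;*

*(c) $nq^2\le\pi^{-a}$ and $\tilde\Sigma$ is any estimator.*

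Fix a small target risk and let $\pi\to0$. By Theorem 3.7 and part (a), the number of sites required is of order $1/\pi$ once $q$ exceeds a suitable power of $1/\pi$. Part (c) shows that some such power is necessary. By part (b), pairwise methods need more than $\pi^{-2}$ sites for every $\rho$, and at least $\pi^{-4+o(1)}$ when $\rho=1/2$.

## 4 Discussion

With enough outcomes, an unstructured MVP correlation matrix can be learned from occurrences alone. Under (6) we have found the exact minimax risk, together with an estimator that competes with exact posterior means without evaluating an orthant probability. The gain over pairwise inference is polynomial in $1/\pi$, and requires no factor structure.

The results have three limits. First, the loss is an average over pairs. This is unavoidable, since a pair that is independent of all other outcomes can be learned only from its own columns. Second, the required values of $q$ exceed those of present surveys. We report no simulations and make no claim about performance at practical sizes. Whether the rate in Theorem 3.6 is attainable with $q$ polynomial in $n$ remains open. Third, we treat point estimation only. Interval estimation would call for the spread of the correlations between two guilds as well as their mean.

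# Supplementary materials

## S.1 Proofs of results in the main document

We use Bernstein's inequality, Gaussian concentration and Sudakov's inequality in their standard forms (Boucheron et al., 2013).

Put $t=-\Phi^{-1}(\pi)$. As $\pi\to0$ we have $t^2\sim2\log(1/\pi)$ and $\phi(t)\sim t\pi$, and Assumption 3.4 gives $\mu_{ij}=-t+o(1)$ uniformly. If $n\pi\ge1$, Assumptions 3.1 and 3.3 give $|\mu_{ij}|\le(2L)^{1/2}$ and $\|\beta_j\|\le CL^{1/2}$.

The notation $a\lesssim b$ means $a\le CL^{C'}b$ with $C'$ absolute. A quantity is *negligible* if it is $O(e^{-cL^2})$, and it stays negligible when multiplied by a power of $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Let $J$ and $K$ be independent uniform indices in $\{1,\dots,q\}$, independent of the $g_i$. Let $\mathcal F_\nu$ be generated by $(g_i,y_{iJ})_{i\le\nu}$. Given $\mathcal F_\nu$, the index $J$ is uniform on $G_\nu(J)$. Hence the guild average
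$$\bar h_\nu=E(h_J\mid\mathcal F_\nu)$$
is a martingale in the unit ball.

By Markov's inequality, an event of negligible probability has, w.o.p., negligible conditional probability given $\mathcal F_\nu$. This gives the following principle.

**(P)** Suppose a function of $(\mathcal F_\nu,J)$ is bounded by a power of $n$ and is w.o.p. within $r\ge1/n$ of an $\mathcal F_\nu$-measurable variable. Then w.o.p. it is within $3r$ of its guild average on all but a negligible fraction of the guild.

### S.1.1 Proof of Theorem 3.5

Put $m=w\pi$. We may assume that $n$ is large and $m\ge L^{11}$, since otherwise (5) is trivial for large $C$ and $C_0$. Set

$$\delta=L^{-2},\qquad \varepsilon=CLm^{-1/2},\qquad b=\lceil L^8/\pi\rceil,\qquad b'=\lceil m^{3/4}/\pi\rceil .$$

Then $b\le b'\le w$, so $\nu-b'\ge n/4$ and $\nu+b\le n$ for $\nu\in\mathcal V$.

Write $G=G_\nu(J)$ and $\bar h=\bar h_\nu$, and let $\operatorname{av}$ denote the average over members, or pairs of members, of $G$. Define

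$$d_l=h_l-\bar h,\qquad \alpha_l=\langle\bar h,d_l\rangle,\qquad r_{ll'}=\langle d_l,d_{l'}\rangle,$$
$$Q=\operatorname{av}d_ld_l^{\mathsf T},\qquad \gamma^2=\operatorname{tr}Q^2=\operatorname{av}r_{ll'}^2 .$$

Call $l$ *crowded* if $|r_{ll'}|>\delta$ for more than a fraction $e^{-L^2/2}$ of the members $l'$. Let $f$ be the fraction of crowded members. Finally put $\Delta_\nu=E(\|\bar h_{\nu+b}-\bar h_\nu\|^2\mid\mathcal F_\nu)$ and

$$Y_\nu=1+m\Delta_\nu+m\|\bar h_\nu-\bar h_{\nu-b}\|^2+m^{1/4}\|\bar h_\nu-\bar h_{\nu-b'}\|^2,\qquad \eta_\nu=m^{-5/8}Y_\nu .$$

The first lemma shows that a guild whose centre moves slowly has little residual structure. The second shows that such a guild obeys (2).

**Lemma S1.** *We have $E(w^{-1}\sum_{\nu\in\mathcal V}\eta_\nu)^2\lesssim m^{-5/4}$. Moreover, w.o.p., every $\nu\in\mathcal V$ with $\eta_\nu\le1$ satisfies*

$$\|\beta_l-\bar\beta\|\le\varepsilon\ \text{ and }\ |\alpha_l|\le3\delta\quad\text{for all but a negligible fraction of }l\in G, \tag{S.1}$$

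$$\gamma^2+f+\|Q\bar h\|+\varepsilon\gamma^{1/2}+\varepsilon^2\lesssim\eta_\nu . \tag{S.2}$$

*Proof.* *Step 1: the average of $\eta_\nu$.* Suppose nonnegative variables $A_k$, adapted to a filtration $(\mathcal G_k)$, satisfy $E(\sum_{k'\ge k}A_{k'}\mid\mathcal G_k)\le5$. Then
$$E\Big(\sum_kA_k\Big)^2\le2\sum_kE\Big(A_k\sum_{k'\ge k}A_{k'}\Big)\le50.$$
This applies to the squared increments of a martingale in the unit ball, and to their conditional expectations. Split $\mathcal V$ into residue classes modulo $b$ or $b'$. It follows that $w^{-1}\sum Y_\nu$ has $L^2$ norm at most $1+Cmb/w+Cm^{1/4}b'/w\le CL^8$.

*Step 2: the next $b$ sites.* Let $T$ be a vector determined by $\mathcal F_{\nu+b}$ and independent auxiliary randomness. Then

$$E(\langle T,d_J\rangle\mid\mathcal F_\nu)=E(\langle T,\bar h_{\nu+b}-\bar h_\nu\rangle\mid\mathcal F_\nu)\le\{\Delta_\nu E(\|T\|^2\mid\mathcal F_\nu)\}^{1/2}. \tag{S.3}$$

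Take $\hat h$ and $\chi=\chi_J$ from Lemma S4 for the sites $\nu+1,\dots,\nu+b$. W.o.p., $|\chi_l-1|\le CL^{3/2}m^{-1/2}$ on all but a negligible fraction of $G$. We work on this event, conditionally on $\mathcal F_\nu$.

For $T=Q\hat h$, the left side of (S.3) is
$$\operatorname{av}\chi_ld_l^{\mathsf T}Qh_l\ge\gamma^2-2\gamma\operatorname{av}|\chi_l-1|.$$
Expanding in an eigenbasis of $Q$ gives $E(\|T\|^2\mid\mathcal F_\nu)\le C\gamma^2$. Therefore $\gamma\lesssim\Delta_\nu^{1/2}+m^{-1/2}$, and so $\gamma^2\lesssim Y_\nu/m$.

Next draw $\lceil e^{L^2}\rceil$ members of $G$ independently and uniformly. Outside an event of negligible conditional probability, two things hold:

- Every drawn $l$ has $|\langle d_l,\hat h-h_J\rangle|\le CL^{-5/2}\le\delta/4$, by Lemma S4 and a union bound.
- If $J$ is crowded, some drawn $l$ has $|r_{lJ}|>\delta$.

Let $T=\pm d_l$ for a drawn $l$ and a sign with $\langle\pm d_l,\hat h-\bar h\rangle>3\delta/4$, and let $T=0$ if there is none. When both statements hold, $T\ne0$ implies $\langle T,d_J\rangle\ge\delta/2$, and a crowded $J$ implies $T\ne0$. Put $f'=\operatorname{pr}(T\ne0\mid\mathcal F_\nu)$. Up to negligible terms, $f\le f'$ and, by (S.3), $\delta f'/2\le2(f'\Delta_\nu)^{1/2}$. Hence $f\lesssim Y_\nu/m$.

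*Step 3: the preceding sites.* For $r\in\{b,b'\}$ put $a_r=\bar h_{\nu-r}$. Apply Lemma S4 to the sites $\nu-r+1,\dots,\nu$ in the direction $a_r$. Since $\langle a_r,\hat h\rangle$ is $\mathcal F_\nu$-measurable, (P) shows that w.o.p.
$$|\langle a_r,d_l\rangle|\le CL^{3/2}(r\pi)^{-1/2}$$
on all but a negligible fraction of $G$.

For $r=b$ this gives $|\alpha_l|\le\delta+2\|\bar h-a_b\|$. If $\eta_\nu\le1$, then $\|\bar h-a_b\|^2\le m^{-3/8}\le\delta^2$. The bound on $\beta_l$ follows from Lemma S3 and (P). This proves (S.1).

For $r=b'$ we get $a_{b'}^{\mathsf T}Qa_{b'}\lesssim m^{-3/4}$. The operator norm of $Q$ is at most $\gamma$, so

$$\|Q\bar h\|\le(\gamma\, a_{b'}^{\mathsf T}Qa_{b'})^{1/2}+\gamma\|\bar h-a_{b'}\|\lesssim m^{-5/8}(Y_\nu^{1/4}+Y_\nu).$$

Together with Step 2 and $Y_\nu\ge1$, this proves (S.2). A union bound over $\nu$ completes the proof. ∎

**Lemma S2.** *Let $G$ be a fixed set of at least two outcomes satisfying (S.1) and (S.2) with $\eta_\nu=\eta\in[1/n,1]$. At a site with covariate $x$ and latent vector $g\sim\mathrm N(0,I_q)$, let $F$ be the fraction of $G$ present and $\psi$ its truncated probit. Put*

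$$\psi^\circ=\frac{x^{\mathsf T}\bar\beta+\langle\bar h,g\rangle}{(1-\|\bar h\|^2)^{1/2}},\qquad D=\psi-\psi^\circ .$$

*Then $ED^2+\|E(Dg)\|\lesssim\eta$.*

*Proof.* Write $\lambda=\|\bar h\|^2$, $v=1-\lambda$, $u=\langle\bar h,g\rangle$, $\bar\mu=x^{\mathsf T}\bar\beta$, $e_l=x^{\mathsf T}(\beta_l-\bar\beta)$ and $F^\circ=\Phi(\psi^\circ)$. Assumption 3.2 and $|G|\ge2$ give $v\ge(1-\rho)/2$.

*Step 1: conditioning.* Since $\lambda$ may be very small, we condition on a noisy version of $u$. Let $U=u+\delta^{1/2}\xi$, where $\xi$ is an independent standard normal variable, and put $\bar\lambda=\lambda+\delta$. Given $U$,
$$g\sim\mathrm N(\bar hU/\bar\lambda,\ I-\bar h\bar h^{\mathsf T}/\bar\lambda).$$
Hence $\operatorname{pr}(y_l=1\mid U)=\Phi\{a(e_l,\alpha_l)\}$, where

$$a(e,\alpha)=\frac{\bar\mu+e+(\lambda+\alpha)U/\bar\lambda}{s(\alpha)},\qquad s(\alpha)^2=1-\frac{(\lambda+\alpha)^2}{\bar\lambda}.$$

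The conditional correlation of $z_l$ and $z_{l'}$ is $\varrho(\alpha_l,\alpha_{l'},r_{ll'})$, where

$$\varrho(\alpha,\alpha',r)=\frac{r+\{(\lambda+\alpha+\alpha')\delta-\alpha\alpha'\}/\bar\lambda}{s(\alpha)s(\alpha')}.$$

Given $g$, the quantity $F^\circ$ is the presence probability of an ideal member with latent variable $\bar\mu+u+v^{1/2}\xi'$, where $\xi'$ is fresh standard normal noise. The formulas above apply to ideal members with $e=\alpha=r=0$.

Let $\mathcal U=\{|U|\le4(\bar\lambda L)^{1/2}\}$ and $a_*=(\bar\mu+U)/(v+\delta)^{1/2}$. On $\mathcal U$ we have $|a_*|\le CL^{1/2}$ and $|U|/\bar\lambda\le4L^{3/2}$. When all arguments are at most $3\delta$ in absolute value, it follows that

$$s^2=v+O(\delta),\qquad a=a_*+O(L^{-1/2}),\qquad \varrho=O(\delta), \tag{S.4}$$

and the first two derivatives of $a$, $s$ and $\varrho$ are $\lesssim1$ in size. In this range $\phi(a)\le C\phi(a_*)$. Likewise the bivariate normal density satisfies $\phi_2(a,a';\varrho')\le C\phi(a_*)^2$ for $a'=a(e',\alpha')$ and $|\varrho'|\le|\varrho|$.

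*Step 2: weighted moments.* Define the weight
$$\Omega=1_{\mathcal U}\,\{v/(v+\delta)\}^{1/2}/\phi(a_*),$$
which is at most $n^C$. Let $G_0$ consist of the members that are not crowded and satisfy both inequalities in (S.1). Put

$$W=\Omega\operatorname{av}\{1(l\in G_0)(y_l-F^\circ)\},\qquad W'=\Omega\operatorname{av}\{1(l\notin G_0)|y_l-F^\circ|\}.$$

We claim that

$$EW'+EW^2+\|E(Wg)\|\lesssim\eta . \tag{S.5}$$

Negligible fractions of members, or of pairs, can be ignored because $\Omega\le n^C$.

For the first term, use $|y_l-F^\circ|\le\min(y_l+F^\circ,\,2-y_l-F^\circ)$. By (S.4) and the Gaussian tail bound, $E(|y_l-F^\circ|\mid U)\le C\phi(a_*)$ on $\mathcal U$ for every $l$ satisfying (S.1). So $EW'\le Cf$ up to a negligible term.

For the second term, Plackett's (1954) identity expresses the conditional covariance of two presence indicators as
$$N(e,\alpha,e',\alpha',r)=\int_0^{\varrho}\phi_2(a,a';\varrho')\,d\varrho'.$$
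Its first two derivatives are $\lesssim\phi(a_*)^2$ in size. Write $a_l=a(e_l,\alpha_l)$ and $a_0=a(0,0)$. For $l,l'\in G_0$ with $|r_{ll'}|\le\delta$,

$$\begin{aligned}E\{(y_l-F^\circ)(y_{l'}-F^\circ)\mid U\}={}&\{\Phi(a_l)-\Phi(a_0)\}\{\Phi(a_{l'})-\Phi(a_0)\}+N(e_l,\alpha_l,e_{l'},\alpha_{l'},r_{ll'})\\&-N(e_l,\alpha_l,0,0,0)-N(0,0,e_{l'},\alpha_{l'},0)+N(0).\end{aligned}$$

Expand about zero. The constant and linear terms cancel except for $r_{ll'}\,\partial_rN(0)$, and the remainder has size
$$\lesssim\phi(a_*)^2(e_l^2+e_{l'}^2+\alpha_l^2+\alpha_{l'}^2+r_{ll'}^2).$$
The other pairs in $G_0$ form a negligible fraction. Since $\operatorname{av}d_l=0$,
$$\operatorname{av}\{1(l,l'\in G_0)r_{ll'}\}=\|\operatorname{av}\{1(l\notin G_0)d_l\}\|^2\lesssim\eta .$$
Also $\operatorname{av}e_l^2\le C\varepsilon^2$, $\operatorname{av}\alpha_l^2=\bar h^{\mathsf T}Q\bar h\le\|Q\bar h\|$ and $\operatorname{av}r_{ll'}^2=\gamma^2$. Thus $EW^2\lesssim\eta$ by (S.2).

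For the third term, Gaussian integration by parts gives

$$E(y_lg\mid U)=d_lA_1(e_l,\alpha_l)+\bar hA_2(e_l,\alpha_l),\qquad E(F^\circ g\mid U)=\bar hA_2(0,0),$$

where $A_1=\phi(a)/s$ and $A_2=\{U\Phi(a)+(\delta-\alpha)A_1\}/\bar\lambda$. The function $A_1$, and the first two derivatives of $A_1$ and $A_2$, are $\lesssim\phi(a_*)$ in size. Expand both to first order about zero. The remainder has average size $\lesssim\phi(a_*)\eta$. The other terms are multiples of the averages of $d_l$, $e_l$, $\alpha_l$, $\alpha_ld_l$ and $e_ld_l$, restricted to $G_0$. Over all of $G$ the first three averages vanish, while
$$\operatorname{av}\alpha_ld_l=Q\bar h,\qquad \|\operatorname{av}e_ld_l\|\le C\varepsilon\gamma^{1/2}.$$
The restriction to $G_0$ changes each average by $\lesssim\eta$. This proves (S.5).

*Step 3: the probit scale.* Completing the square in $\xi$ gives
$$E(\Omega\mid g)=\vartheta(u)/\phi(\psi^\circ).$$
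Here $\vartheta(u)$ is the probability of $\mathcal U$ when $\xi$ is normal with mean $\delta^{1/2}(\bar\mu+u)/v$ and variance $1+\delta/v$. The event $\mathcal E=\{|u|\le2(\bar\lambda L)^{1/2}\}$ has probability at least $1-2n^{-2}$. On $\mathcal E$, leaving $\mathcal U$ requires $|\xi|>2L^{1/2}$, so $1-\vartheta(u)\le Cn^{-2}$.

Let $V=(F-F^\circ)/\phi(\psi^\circ)$. Then $\vartheta(u)V=V_1+V_2$, with $V_1=E(W\mid g)$ and $|V_2|\le E(W'\mid g)$. By (S.5),
$$EV_1^2+\|E(V_1g)\|+E|V_2|\lesssim\eta .$$

On $\mathcal E$ we have $|\psi^\circ|\le CL^{1/2}$. If $|V|\le1/L$, there is no truncation, and Taylor expansion of $\Phi^{-1}$ gives $D=V+O(L^{1/2}V^2)$. If $|V|>1/L$, we still have $|D|\le2L$. In both cases
$$|D-V|+D^2\lesssim\min(V^2,|V|)\le C(V_1^2+|V_2|).$$
Also $|V-V_1|\le2|V_2|+Cn^{-2}|V_1|$ on $\mathcal E$. Since $ED^4+EV_1^2\lesssim1$, the complement of $\mathcal E$ contributes $\lesssim1/n$ to $E|D-V_1|+ED^2$, by Cauchy–Schwarz. Hence $E|D-V_1|+ED^2\lesssim\eta$.

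Finally, for a unit vector $o$, splitting at $|\langle o,g\rangle|=L$ bounds $E|(D-V_1)\langle o,g\rangle|$ by $L\,E|D-V_1|$ plus a negligible term. So $\|E(Dg)\|\lesssim\eta$. ∎

*Proof of the theorem.* Condition on $J$, $K$ and $g_1,\dots,g_{n-w}$, and fix $\nu\in\mathcal V$. Subscripts $J$ and $K$ now indicate the guild concerned. Suppose that both guilds meet the conditions of Lemma S2, and put $\eta=\eta_{\nu,J}+\eta_{\nu,K}$, which is at least $1/w$.

Let $a_J=\bar h_J/(1-\|\bar h_J\|^2)^{1/2}$, so that $\|a_J\|\le C$. The projection $I-P$ removes the covariate term. Thus
$$S_{JK}=w^{-1}T_J^{\mathsf T}(I-P)T_K,\qquad T_{iJ}=\langle a_J,g_i\rangle+D_{iJ}.$$
The last $w$ sites are independent of the conditioning. We bound the terms of $S_{JK}$ in conditional $L^2$ norm.

- The average of $\langle a_J,g_i\rangle\langle a_K,g_i\rangle$ is within $Cw^{-1/2}$ of $\langle a_J,a_K\rangle$.
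- The averages of $D_{iJ}\langle a_K,g_i\rangle$ and $D_{iJ}^2$ have means of size $\lesssim\eta$ by Lemma S2. Their variances are $\lesssim\eta/w\le\eta^2$, because $|D_{iJ}|+|\langle a_K,g_i\rangle|\le3L$ w.o.p. The same holds with $J$ and $K$ exchanged, and $2|D_{iJ}D_{iK}|\le D_{iJ}^2+D_{iK}^2$.
- Since $P$ has rank at most $p$, the norms of $w^{-1}\|PT_J\|^2$ and $w^{-1}\|PT_K\|^2$ are $\lesssim p/w+\eta$.

So $S_{JK}$ is within $Cw^{-1/2}+CL^{C'}\eta$ of $\langle a_J,a_K\rangle$, and likewise for $S_{JJ}$ and $S_{KK}$. The map (3) is Lipschitz on positive semidefinite $2\times2$ matrices. It sends the Gram matrix of $(a_J,a_K)$ to $\langle\bar h_J,\bar h_K\rangle$. Hence, for $J\ne K$, the conditional $L^2$ norm of $\hat\sigma^\nu_{JK}-\langle\bar h_J,\bar h_K\rangle$ is at most $Cw^{-1/2}+CL^{C'}\eta$.

This bound is trivial if $\eta>1$. By Lemma S1, it therefore holds for all $\nu\in\mathcal V$ unless a negligible event occurs or one of $G_{n-w}(J)$ and $G_{n-w}(K)$ is a singleton. The latter has probability at most $2\omega$. Average over $\nu$, and apply Minkowski's inequality and the first part of Lemma S1. This gives (5) with the entries $\langle\bar h_j,\bar h_k\rangle$ in place of those of $\Sigma^\nu_{\rm or}$.

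These entries agree when $j$ and $k$ lie in different guilds. Within a guild $G$ they differ by at most $2/|G|$. The two matrices are thus at squared distance at most $4/q$, which proves (5).

For the last assertion, an equivariant estimator based on the first $n-2w$ sites is unchanged by permuting outcomes within a guild at that level. It is therefore constant on the off-diagonal part of each block $G_\nu(j)\times G_\nu(k)$, for every $\nu\in\mathcal V$. Among such matrices, $\Sigma^\nu_{\rm or}$ is closest to $\Sigma$. Averaging over $\nu$ and using convexity of $d$ finishes the proof. ∎

### S.1.2 Proof of Theorem 3.6

Put $\tau=n\pi t^2\sim2n\pi\log(1/\pi)$. The claimed risk is $2\rho/\tau$.

*The remainder in (5).* We have $\tau/w\le\pi^{1/2}t^2\to0$. With $C_1=8C_0+10$,
$$\tau L^{2C_0}(w\pi)^{-5/4}\le2L^{2C_0+9/4}(n\pi)^{-1/4}\to0 .$$
A column has more than $2\kappa n\pi$ ones with probability at most $e^{-cn\pi}$. The number of patterns with at most that many ones is bounded by $\{e/(2\kappa\pi)\}^{2\kappa n\pi}$, which is eventually below $q^{1/2}$. Hence $\omega\le q^{-1/2}+e^{-cn\pi}$. The right side of (5) is therefore $o(\tau^{-1/2})$, uniformly over $\Theta$.

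Both upper bounds in the theorem now follow once we show that $R(\Sigma_{\rm or},\theta)\le\{2\rho+o(1)\}/\tau$ uniformly.

*The risk of the oracle.* Use guilds at level $\nu=n-2w$. As at the end of Section S.1.1, $R(\Sigma_{\rm or},\theta)$ is at most the second moment of
$$\sigma_{JK}-\langle\bar h_J,\bar h_K\rangle=\langle d_J,h_K\rangle+\langle\bar h_J,d_K\rangle .$$
Given the $g_i$ and the two guilds, $J$ and $K$ are independent and uniform on their guilds. So the two terms are orthogonal. By Jensen's inequality and symmetry, the second has no larger second moment than the first.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $q^{-1}\sum_lh_lh_l^{\mathsf T}$, with unit eigenvectors $o_r$. Then $\sum_rs_r=1$ and

$$R(\Sigma_{\rm or},\theta)\le2\sum_rs_rE\langle d_J,o_r\rangle^2 . \tag{S.6}$$

The quantity $E\langle d_J,o_r\rangle^2$ is at most the mean squared error of any $\mathcal F_\nu$-measurable estimator of $\langle h_J,o_r\rangle$. The zero estimator gives the bound $s_r$.

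For a second bound, let $I$ be the set of sites $i\le\nu$ at which $J$ occurs, and let $\zeta=\phi/\Phi$, which is 1-Lipschitz. With $\hat\beta$ from Lemma S3, use the estimator
$$\sum_{i\in I}\langle o_r,g_i\rangle\Big/\sum_{i\in I}\zeta(x_i^{\mathsf T}\hat\beta),$$
truncated to $[-1,1]$ and set to zero if $I$ is empty. Given $J$ and its column, the terms of the numerator are independent, with means $\langle h_J,o_r\rangle\zeta(\mu_{iJ})$ and variances at most one. We have $\zeta(\mu_{iJ})\sim t$ uniformly. W.o.p., $|I|\ge\{1-o(1)\}n\pi$ and $\|\hat\beta-\beta_J\|=o(1)$. On this event the conditional mean squared error is at most
$$\{1+o(1)\}/\tau+C\|\hat\beta-\beta_J\|^2/t^2.$$
By Lemma S3, the second term contributes $O\{1/(\tau t)\}$ in expectation. Thus, for any $k\le q$, (S.6) yields

$$R(\Sigma_{\rm or},\theta)\le\frac{2+o(1)}\tau\sum_{r\le k}s_r+\frac2k . \tag{S.7}$$

Fix $\iota\in(0,1)$ and take $k=\lceil\tau/\iota\rceil$. Project the $h_l$ onto the first $k$ eigenvectors. Partition the outcomes by the nearest point of an $\iota$-net of the $k$-dimensional unit ball, which needs at most $(3/\iota)^k$ points.

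In a part of size $M$, the mean of the $h_l$ has squared norm at most $\rho+1/M$, by Assumption 3.2. The projections in that part have total variance at most $\iota^2$. Their average squared norm over all outcomes is $\sum_{r\le k}s_r$, so
$$\sum_{r\le k}s_r\le\rho+\iota^2+(3/\iota)^k/q .$$
The last term tends to zero by (6). Substitute in (S.7) and let $\iota\to0$.

*Lower bound.* Now fix an integer $k$ and $\iota\in(0,\rho)$. Draw $\lambda_1,\dots,\lambda_q\in\mathbb R^k$ independently from a smooth rotation-invariant density supported in $\{\rho-\iota\le\|\lambda\|^2\le\rho\}$, with finite Fisher information matrix $\mathcal I_0$. Then $E\lambda_j\lambda_j^{\mathsf T}=aI_k$ with $ka\ge\rho-\iota$. Consider the submodel of $\Theta$ given by
$$z_{ij}=-t+\langle\lambda_j,f_i\rangle+(1-\|\lambda_j\|^2)^{1/2}\xi_{ij},$$
where the $f_i$ and $\xi_{ij}$ are independent and standard normal. Reveal the $f_i$ to the statistician, which can only lower the Bayes risk.

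Given $f=(f_i)$, the pairs formed by a loading and its column are independent and identically distributed. Let $V\preceq aI_k$ be the error covariance of the posterior mean of $\lambda_j$ given $f$, with eigenvalues $v_r$. The Bayes risk for the correlation of two distinct outcomes is

$$E\{ka^2-\operatorname{tr}(aI_k-V)^2\}=E\sum_r(2av_r-v_r^2)\ge E\sum_r\frac{2a}{v_r^{-1}+a^{-1}}\ge\frac{2ka}{k^{-1}E\operatorname{tr}V^{-1}+a^{-1}} . \tag{S.8}$$

The first inequality uses $v_r\le a$, and the second is Jensen's. The matrix inequality of Van Trees (1968) states that $V^{-1}\preceq\mathcal I_0+\mathcal I(f)$, where $\mathcal I(f)$ is the prior average of the Fisher information in one column given $f$.

To compute that information, fix $\lambda$ and put $v=1-\|\lambda\|^2$. At one site the presence probability is $\Phi(u)$, where $u=(\langle\lambda,f_1\rangle-t)/v^{1/2}$. The expected trace of the information is

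$$E\frac{\phi(u)^2\|\nabla_\lambda u\|^2}{\Phi(u)\Phi(-u)}\le E\{(|u|+2)\phi(u)\|\nabla_\lambda u\|^2\}.$$

Write the component of $f_1$ along $\lambda$ as $f_\parallel=\|\lambda\|t+v^{1/2}y$, and the rest as $f_\perp$. Direct calculation gives

$$\phi(u)\phi(f_\parallel)=\phi(t)\phi(y),\qquad u=\|\lambda\|y-v^{1/2}t,\qquad \|\nabla_\lambda u\|^2=\|f_\perp\|^2/v+y^2/v^2 .$$

The expected trace is therefore at most

$$v^{1/2}\phi(t)\int(v^{1/2}t+|y|+2)\left(\frac{k-1}v+\frac{y^2}{v^2}\right)\phi(y)\,dy\ \sim\ \pi t^2\left(k-1+\frac1v\right),$$

uniformly in $v\ge1-\rho$. Hence $E\operatorname{tr}V^{-1}\le\{1+o(1)\}(k+C)\tau$. By (S.8), the minimax risk is at least
$$\{1-o(1)\}\frac{2(\rho-\iota)}{(1+C/k)\tau}.$$
Let $k\to\infty$ and $\iota\to0$. ∎

### S.1.3 Proof of Theorem 3.7

Put $M=\lceil\pi^{-A}\rceil$, $x=5(\log A)^{1/2}$ and $\Delta=1/A+x/t$. We may assume that $\Delta$ is below a small constant, since otherwise the bound is trivial. In particular $A$ is large and $\pi$ is small. It suffices to show that $|\check\sigma_{JK}-\sigma_{JK}|\le C\Delta$ for $J\ne K$, outside events of total probability $O(A^{-2})$.

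*The construction is defined.* Each of $J$ and $K$ has at least $s$ occurrences in its block with probability at least $1-e^{-s/4}$. The first $s$ occurrences can fall on at most $(3e/\pi)^s\le\pi^{-2s}$ sets of sites. So the guild of $J$ has fewer than $M$ members with probability at most $M\pi^{-2s}/q\le A^{-2}$. Let $N$ be the set of drawn members.

*The drawn members resemble $J$.* Let $T$ be the average of $\langle h_K,g_i\rangle/t$ over the first $s$ occurrences of $J$. Given $J$, $K$ and these sites, the variables $\langle h_K,g_i\rangle$ are independent and uniformly sub-Gaussian about their means $\sigma_{JK}\{t+O(1)\}$. Since $\log M\le CAt^2$, with probability at least $1-M^{-2}$,
$$|T-\sigma_{JK}|\le C/t+C\{\log M/(st^2)\}^{1/2}\le C\Delta .$$

The statistic $T$ is the same for all members of the guild. Given the $g_i$, the guild and $K$, each drawn member has the same uniform distribution as $J$. A union bound therefore gives
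$$\max_{l\in N}|\sigma_{lK}-\sigma_{JK}|\le C\Delta \tag{S.9}$$
outside an event of probability $2/M\le A^{-2}$.

*Survival at ordinary sites.* Condition on $J$, $K$ and $N$, which are independent of blocks two and three. Put $W=E\max_{l\in N}\langle h_l,g\rangle$. Since $\|h_l-h_{l'}\|^2\ge2(1-\rho)$ for distinct members, Sudakov's inequality and the Gaussian maximal inequality give
$$cA^{1/2}\le W/t\le CA^{1/2}.$$

Let $g_1',\dots,g_r'$ be independent standard normal vectors with mean $\bar g$. By Gaussian concentration, $\max_{l\in N}\langle h_l,\bar g\rangle$ is within $x$ of $Wr^{-1/2}$, except with probability $2e^{-x^2/2}$. This maximum is an upper bound for $\max_l\min_i\langle h_l,g_i'\rangle$.

The differences $g_i'-\bar g$ are independent of $\bar g$. At the maximizing $l$, all $\langle h_l,g_i'-\bar g\rangle$ therefore exceed $-x$, except with probability $re^{-x^2/2}$. Consequently, outside an event of probability $O(A^{-2})$,

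$$\Big|\max_{l\in N}\min_{i\le r}\langle h_l,g_i'\rangle-Wr^{-1/2}\Big|\le2x\qquad\text{for all }r\le s. \tag{S.10}$$

*Survival at the sites of $K$.* At each of the first $s$ occurrences of $K$ in block two, replace the component of $g_i$ along $h_K$ by a fresh standard normal variable. This produces independent standard normal vectors $g_i'$. Except with probability $O(A^{-2})$, we have $g_i=g_i'+\{t+O(x)\}h_K$ at all these sites. By (1), (S.9) and (S.10), along this list of sites,

$$t^{-1}\max_{l\in N}\min_{i\le r}z_{il}=\frac W{tr^{1/2}}-(1-\sigma_{JK})+O(\Delta)\qquad\text{for all }r\le s .$$

The survival time $r_{JK}$ is the last $r$ at which the left side is positive. Since $1-\rho\le1-\sigma_{JK}\le2$, it lies between $cA$ and $CA<s$. In that range, increasing $r$ by one changes $W/(tr^{1/2})$ by $O(1/A)$. Hence
$$W/(t\,r_{JK}^{1/2})=1-\sigma_{JK}+O(\Delta).$$
The same argument in block three gives $W/(t\,r_{J0}^{1/2})=1+O(\Delta)$. Taking the ratio eliminates $W$ and proves the claim. ∎

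### S.1.4 Proof of Theorem 3.8

Take $\mu_{ij}=-t$ throughout. We use the two-point bound. If two laws are within $1/2$ in total variation and a parameter differs by $r$ between them, every estimator has average squared error at least $r^2/16$.

(a) Use a one-factor model whose loadings are independent and equal to $\pm\rho^{1/2}$ with equal probability. Fix all loadings except that of $j$. Couple the two resulting laws so that they share the factor and every other column. Column $j$ is zero under both with probability at least $1-2n\pi\ge1/2$, while $\sigma_{jk}$ differs by $2\rho$. Average the two-point bound over the other loadings and over pairs.

(b) and (c). Choose $\rho'\in(0,\rho)$ with $a<2/(1-\rho')$. Split the outcomes into two nearly equal groups, with correlation $\rho$ within each group. Let the correlation across groups be $-\rho$ in one model and $-\rho'$ in the other. Both matrices are positive definite and satisfy Assumption 3.2.

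Two outcomes in different groups can co-occur only if their centred latent variables sum to more than $2t$. In either model this has probability at most
$$p_*=\exp\{-t^2/(1-\rho')\}=\pi^{2/(1-\rho')+o(1)}.$$

Take any subset of each group, and let $y'$ and $y''$ be their responses at one site. The laws of $y'$ and of $y''$ are the same in both models. For a pattern $u\ne0$,
$$\operatorname{pr}(y'=u,\ y''=0)=\operatorname{pr}(y'=u)-\operatorname{pr}(y'=u,\ y''\ne0),$$
and similarly with the groups exchanged. The total variation between the two laws of $(y',y'')$ is therefore at most a constant times the larger value of $\operatorname{pr}(y'\ne0,\ y''\ne0)$.

Over $n$ sites, the total variation is at most $Cnp_*$ for one pair across groups, and at most $Cnq^2p_*$ for the whole data set. These bounds tend to zero in cases (b) and (c), respectively. At least $4q^2/9$ ordered pairs lie across groups, and the two-point bound applies to each with $r=\rho-\rho'$. ∎

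## S.2 Auxiliary results

Both lemmas are under Assumptions 3.1 and 3.3, with $n$ large and $n\pi\ge L^4$.

**Lemma S3.** *There is a function $\hat\beta$ of $(y_{iJ})_{i\le n/4}$ such that $\|\hat\beta-\beta_J\|\le CL(n\pi)^{-1/2}$ w.o.p., and $E\min(1,\|\hat\beta-\beta_J\|^2)\le C/\{n\phi(t)\}$.*

*Proof.* Condition on $J$. The function
$$\Gamma(\beta)=\sum_{i\le n/4}x_i\{y_{iJ}-\Phi(x_i^{\mathsf T}\beta)\}$$
is the gradient of a strictly concave function. Let $\hat\beta$ be its zero if there is one, and let $\hat\beta=0$ otherwise.

Put $H=\sum_{i\le n/4}\phi(\mu_{iJ})x_ix_i^{\mathsf T}$. Since $\phi\ge c\Phi$ on $(-\infty,0]$, we have $H\succeq cn\phi(t)I_p\succeq cn\pi I_p$ and $\operatorname{Var}\Gamma(\beta_J)\preceq CH$. Thus $Z=\|H^{-1/2}\Gamma(\beta_J)\|$ satisfies $EZ^2\le C$. Bernstein's inequality gives $Z\le L$ w.o.p.

On the ball $\|\beta-\beta_J\|\le L^{-1/2}$ we have $-\nabla\Gamma(\beta)\succeq cH$. Hence, with $r=\|H^{1/2}(\beta-\beta_J)\|$,
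$$(\beta-\beta_J)^{\mathsf T}\Gamma(\beta)\le Zr-cr^2$$
on that ball. When $Z\le L$, the ellipsoid $r\le2L/c$ lies inside the ball, and the right side is negative on its boundary. So the zero exists and has $r\le Z/c$. This gives $\|\hat\beta-\beta_J\|\le CZ\{n\phi(t)\}^{-1/2}$, and both claims follow. ∎

**Lemma S4.** *Let $I=\{i_0+1,\dots,i_0+r\}$ be a set of sites with $i_0\ge n/4$ and $r\pi\ge L^8$. Put*

$$\Lambda=\sum_{i\in I}\phi(\mu_{iJ}),\qquad \chi=\frac{\Lambda}{E(\Lambda\mid\mathcal F_{i_0})},\qquad \hat h=\frac{\sum_{i\in I}y_{iJ}g_i}{E(\Lambda\mid\mathcal F_{i_0})}.$$

*Then $\hat h$ is $\mathcal F_{i_0+r}$-measurable, $\chi\le Cn$, and $|\chi-1|\le CL^{3/2}(n\pi)^{-1/2}$ w.o.p. Conditionally on $(\mathcal F_{i_0},J)$, for every $a$ with $\|a\|\le2$,*

$$E\hat h=\chi h_J,\qquad E\langle a,\hat h\rangle^2\le C\chi^2,\qquad \operatorname{pr}\left\{|\langle a,\hat h-\chi h_J\rangle|>C\chi L^{3/2}(r\pi)^{-1/2}\right\}\le2e^{-2L^2}.$$

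*Proof.* We have $cr\pi\le\Lambda\le n$, which bounds $\chi$. By Lemma S3, replacing $\beta_J$ by the $\mathcal F_{i_0}$-measurable $\hat\beta$ changes $\Lambda$, w.o.p., by a factor $1+O\{L^{3/2}(n\pi)^{-1/2}\}$. The argument behind (P) then gives the bound on $|\chi-1|$.

Now condition on $(\mathcal F_{i_0},J)$. The vectors $y_{iJ}g_i$ are independent with means $\phi(\mu_{iJ})h_J$. Given $y_{iJ}=1$, the variable $\langle h_J,g_i\rangle$ equals $|\mu_{iJ}|\le(2L)^{1/2}$ plus a uniformly sub-exponential overshoot, and the orthogonal part of $g_i$ is standard normal. Hence
$$E\{y_{iJ}|\langle a,g_i\rangle|^k\}\le\Phi(\mu_{iJ})\,k!\,(CL^{1/2})^k\qquad(k\ge2).$$

Since $\sum_{i\in I}\Phi(\mu_{iJ})\le C\Lambda$, the sum $\sum_{i\in I}y_{iJ}\langle a,g_i\rangle$ has variance at most $CL\Lambda$. By Bernstein's inequality, it deviates from its mean by more than $C(L^{3/2}\Lambda^{1/2}+L^{5/2})$ with probability at most $2e^{-2L^2}$. Multiply by $\chi/\Lambda$ and use $\Lambda\ge cr\pi\ge cL^8$. ∎
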